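\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Emergent Dynamics of Mean-Field Spin Glasses:\\ a Counterexample to the Autonomous PDE,\\ and a Short Proof of a Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ replicas of a system of $N$ Ising spins, with Gaussian connections of symmetry level $\s\in[0,1]$. The main theorem of MacLaurin \cite{Mac} asserts that, on finite time intervals, the empirical measure of the spins and their fields converges to the solution of a particular autonomous PDE, with exponentially small error probability. We show that this theorem is false as stated. For Glauber dynamics, at every inverse temperature $\beta>0$ and every $\s$, it fails for at least one of $M=1$ and $M=2$. When $\s=0$ it fails for $M=1$. We then give a short proof of the same exponential estimate with a corrected limit, which is built from an explicit recursion. This holds for every $M$ and $\s$, every finite time interval, every bounded positive flip rate with Lipschitz logarithm, and every initial condition independent of the connections. The main step is a gradient bound for the spin semigroup that is uniform in $N$.
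\end{abstract}

\section{Introduction}

This paper concerns the large $N$ dynamics of the Sherrington--Kirkpatrick (SK) model \cite{SK} and its asymmetric variants. Spin $j$ of replica $p$ flips at rate $c(\sigma^{p,j}_t,G^{p,j}_t)$, where
\begin{equation}\label{eq:field}
G^{p,j}_t=\sum_{k=1}^N J_{jk}\sigma^{p,k}_t
\end{equation}
and $J$ is a Gaussian matrix with entries of order $N^{-1/2}$, common to all $M$ replicas. The object of study is the double empirical process
\begin{equation}\label{eq:emp}
\hat\mu^N_t=N^{-1}\sum_{j=1}^N\delta_{(\sigma^{1,j}_t,\ldots,\sigma^{M,j}_t),(G^{1,j}_t,\ldots,G^{M,j}_t)} .
\end{equation}

Theorem 2.1 of MacLaurin \cite{Mac} makes two assertions. The first is that $\hat\mu^N_t$ stays close to a deterministic function $\Phi_t\hat\mu^N_0$ of its initial value, outside an exponentially unlikely event. The second is that $\Phi$ is the flow of a specified McKean--Vlasov PDE. \emph{The second assertion is false, so the theorem as stated cannot be proved.} Theorem \ref{thm:false} gives counterexamples that meet all of its hypotheses. Theorem \ref{thm:true} identifies the correct limit, and Corollary \ref{cor} deduces the first assertion in full, under weaker hypotheses and without the stopping time of \cite{Mac}. We do not claim that the correct limit obeys an autonomous equation.

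We now review the related literature. A closed equation for the joint distribution of spins and fields was proposed by Laughton, Coolen and Sherrington \cite{LCS}. Nishimori and Yamana \cite{NY} argued, by a formal high temperature expansion, that this closure is not exact. Doubt about \cite{Mac} itself is recorded by Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}, who remark that its description appears to be correct only at sufficiently high temperature. Our counterexamples apply at every $\beta>0$. We know of no earlier rigorous counterexample.

The first rigorous limits for spin glass dynamics came from large deviations on path space, in the work of Ben Arous and Guionnet \cite{BAG1,BAG2} for diffusions and of Grunwald \cite{Gru} for Glauber dynamics. Celentano, Cheng and Montanari \cite{CCM} treated continuous flows more simply, by discretizing time and reducing to iterations that can be analyzed by Gaussian conditioning \cite{Bol,BM}. MacLaurin and Vilanova \cite{MV} use such a scheme for an asymmetric spherical model. For Ising spins the closest work is \cite{DGPZ}, which finds the limit of a block version of systematic scan dynamics and conjectures that the dynamics without blocks has the same limit. Szamel \cite{Sza} gives a recent cavity derivation for Glauber dynamics.

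Our proof of convergence also discretizes time and conditions. The new ingredient is the control of the discretization error by a gradient bound for the semigroup, and the same bound yields exponential concentration. It is proved by a computation in the style of Bakry and \'Emery \cite{BE}; an integrated form of their criterion was applied to the SK model at $\beta<1/2$ by Wang \cite{Wang}. We need no change of measure, no partition of path space and no uniqueness theory for a limiting equation. None of the estimates of \cite{Mac} is used.

\medskip
\textit{Notation}: Write $\cE=\{-1,1\}$, and $\cP$ for the probability measures on $\cE^M\times\R^M$ with the weak topology. The integral of $\phi$ against $\mu$ is $\mu(\phi)$. The Euclidean norm is $|\cdot|$, and $d_W$ is the Wasserstein distance for the cost $|\sigma-\sigma'|+|x-x'|$. On $\R^N$ and $\R^{MN}$ we put $\langle x,y\rangle_N=N^{-1}x\cdot y$ and $|x|_N=N^{-1/2}|x|$. The operator and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. A sequence of events $B_N$ is \emph{exponentially unlikely} if $\limsup_N N^{-1}\log\PP(B_N)<0$. Statements of \cite{Mac} are numbered as in its arXiv version.

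\section{The Model and the Main Results}

Fix $\s\in[0,1]$. The connections form a centered Gaussian $N\times N$ matrix with
\begin{equation}\label{eq:cov}
\E[J_{jk}J_{lm}]=N^{-1}(\delta_{jl}\delta_{km}+\s\,\delta_{jm}\delta_{kl}).
\end{equation}
(The factor $N^{-1/2}$ of \cite{Mac} is absorbed into $J$.) The initial state $\bs_0\in\cE^{MN}$ is independent of $J$. Given $J$, the state $\bs_t$ is the Markov process in which spin $(p,j)$ flips at rate $c(\sigma^{p,j}_t,G^{p,j}_t)$. We assume that
\begin{equation}\label{eq:A}
0<c\le c_1,\qquad c(\sigma,\cdot)\text{ and }\log c(\sigma,\cdot)\text{ are $c_L$-Lipschitz for }\sigma=\pm1 .
\end{equation}

Three further hypotheses are made in \cite{Mac}. First, $c(\sigma,g)$ has limits as $g\to\pm\infty$. Second, $|\log c(\sigma,g)|\le C_g|g|$. Third, for a fixed $\mathfrak c>0$, the least eigenvalue of the overlap matrix $(N^{-1}\sum_j\sigma^{p,j}_t\sigma^{r,j}_t)_{p,r}$ exceeds $\mathfrak c$ at $t=0$, outside an exponentially unlikely event. Fix $T>0$, and let $\tau_N$ be the minimum of $T$ and the first time at which this eigenvalue is at most $\mathfrak c$. The conclusion of \cite[Theorem 2.1]{Mac} is that, for every $\epsilon>0$,
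\begin{equation}\label{eq:claim}
\limsup_{N\to\infty}N^{-1}\log\PP\Big(\sup_{t\le\tau_N}d_W\big(\Phi_t\hat\mu^N_0,\hat\mu^N_t\big)\ge\epsilon\Big)<0,
\end{equation}
where $\Phi$ is the flow recalled in Section \ref{sec:defs}.

\begin{theorem}\label{thm:false}
Let $\beta>0$, $T>0$, $\mathfrak c=1/4$ and $c(\sigma,g)=1-\sigma\tanh(\beta g)$. Consider the system with $M=2$ in which the initial pairs $(\sigma^{1,j}_0,\sigma^{2,j}_0)$ are i.i.d.\ and centered, with correlation $1/2$. Consider also the system with $M=1$ formed by its first replica. Both satisfy all of the above hypotheses.
\begin{enumerate}
\item[(i)] For every $\s\in[0,1]$, the supremum in \eqref{eq:claim} fails to converge to zero in probability for at least one of the two systems.
\item[(ii)] If $\s=0$, it fails to do so for the system with $M=1$.
\end{enumerate}
\end{theorem}

The rate here equals $2/(1+e^{2\beta\sigma g})$. It is the Glauber rate, normalized so that $c(\sigma,0)=1$, as the bound on $|\log c|$ requires.

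Let $\hat\nu^N$ be the spin marginal of $\hat\mu^N_0$. The measures $\Xi^\Delta_t\nu$ below are defined in Section \ref{sec:defs}.

\begin{theorem}\label{thm:true}
Let $M\ge1$, $\s\in[0,1]$ and $T>0$. Assume \eqref{eq:A}, and that $\bs_0$ is independent of $J$. For every probability measure $\nu$ on $\cE^M$ and every $t\in[0,T]$, the limit $\Xi_t\nu=\lim_{\Delta\to0}\Xi^\Delta_t\nu$ exists in $d_W$. It is continuous in $\nu$, and $d_W(\Xi_s\nu,\Xi_t\nu)\le C|t-s|^{1/2}$ with $C$ independent of $\nu$. For every $\epsilon>0$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}N^{-1}\log\PP\Big(\sup_{t\le T}d_W\big(\Xi_t\hat\nu^N,\hat\mu^N_t\big)\ge\epsilon\Big)<0 .
\end{equation}
In particular, by the Borel--Cantelli lemma, the supremum tends to zero almost surely.
\end{theorem}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:true}, there is a map $\Phi^*:\cP\to\mathcal C([0,T],\cP)$ with $\Phi^*_0\mu=\mu$, such that \eqref{eq:claim} holds with $\Phi^*$ in place of $\Phi$ and $T$ in place of $\tau_N$.
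\end{corollary}

\subsection{Definitions of $\Phi$ and $\Xi$}\label{sec:defs}

We index replicas by subscripts on $\cE^M\times\R^M$. For $\xi\in\cP$ with finite second moment, put $v_p=\sigma_pc(\sigma_p,x_p)$ and
\[
K_{pr}=\xi(\sigma_p\sigma_r),\qquad L_{pr}=\xi(v_p\sigma_r),\qquad \kappa_{pr}=\xi(v_px_r),\qquad \upsilon_{pr}=\xi(x_p\sigma_r).
\]
Let $H=(K+(\mathfrak c/2-\Lambda)_+I)^{-1}$, where $\Lambda$ is the least eigenvalue of $K$. Writing $\sigma[p]$ for $\sigma$ with coordinate $p$ flipped, define
\begin{align}
m(\sigma,x)&=-2LHx-2\s\,\kappa H\sigma+2\s\,LH\upsilon H\sigma,\label{eq:drift}\\
\cG^\xi\chi&=\sum_{p=1}^M\Big\{c(\sigma_p,x_p)\big(\chi(\sigma[p],x)-\chi(\sigma,x)\big)+m_p\,\partial_p\chi+2L_{pp}\,\partial_p^2\chi\Big\}.\label{eq:gen}
\end{align}
The PDE of \cite{Mac} is the forward equation $\partial_t\xi_t=(\cG^{\xi_t})^*\xi_t$. As in \cite[Section 2]{Mac}, its solution $\xi_t=\Phi_t\mu$ is the law at time $t$ of the square-integrable jump diffusion with generator $\cG^{\xi_t}$ and initial law $\mu$.

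The correct limit is built from scalar random variables. Fix a time step $\Delta\in(0,1]$, and let
\[
\pi(\sigma,g)=\tfrac12\big(1-e^{-2\Delta c(\sigma,g)}\big)\in(0,\tfrac12).
\]
This is the probability that a Poisson variable of mean $\Delta c(\sigma,g)$ is odd. Let $(S_{1-M},\ldots,S_0)$ have law $\nu$, and put $X_k=0$ for $k\le0$. Take uniform variables $U_k$ on $[0,1]$ and standard Gaussians $Z_k$, independent of each other and of the initial spins. For $k=1,2,\ldots$ define
\begin{equation}\label{eq:rec}
\begin{aligned}
S_k&=-S_{k-M}\ \text{ if }U_k<\pi(S_{k-M},X_{k-M}),\qquad S_k=S_{k-M}\ \text{ otherwise},\\
Y_k&=Z_k+\s\sum_{1\le l<k}\E[e_kY_l]\,e_l,\qquad\qquad X_k=\sum_{1\le l\le k}\E[S_ke_l]\,Y_l .
\end{aligned}
\end{equation}
Here $e_1,\ldots,e_k$ is the Gram--Schmidt orthonormalization of $S_1,\ldots,S_k$ in $L^2$. It exists because $S_k$ has positive conditional variance given the earlier variables. Finally,
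\[
\Xi^\Delta_t\nu=\text{the law of }\big((S_{nM+p})_{p=1}^M,(X_{nM+p})_{p=1}^M\big),\qquad n=\lfloor t/\Delta\rfloor .
\]

\subsection{Outline of the Proofs}

Section \ref{sec:false} proves Theorem \ref{thm:false}. In the spin system, deleting the second replica has no effect on the first. A Taylor expansion at $t=0$ shows that the PDE lacks this property, which gives part (i). Part (ii) compares the PDE directly with the limit in Theorem \ref{thm:true}.

Section \ref{sec:org} reduces Theorem \ref{thm:true} to five lemmas, which are proved in Sections \ref{sec:grad}--\ref{sec:gauss}. We freeze the flip rates over intervals of length $\Delta$. The frozen system applies $J$ to a bounded number of vectors, so Gaussian conditioning gives its limit \eqref{eq:rec}. The obstacle is to remove the freezing. If two coupled systems differ at a fraction $\delta$ of the sites, their fields differ by about $\sqrt\delta$, and the resulting inequality $\delta'\le C\sqrt\delta$ gives no stability. We therefore compare expectations, using the gradient bound of Lemma \ref{lem:grad}.

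\begin{remark}
One gap in the argument of \cite{Mac} is in the change of measure. Lemma 4.4 there assigns reference fields to sites by a permutation, which is required both to be adapted and to match whole spin trajectories. An adapted permutation can match only the past. It need not preserve the joint law of a field and the later flips of its spin, and that joint law is used to bound the Girsanov exponent in Lemma 4.6 there. Our proofs do not depend on this observation.
\end{remark}

\section{Taylor Expansion of the Flow: Proof of Theorem \ref{thm:false}}\label{sec:false}

Throughout this section $f(x)=\tanh(\beta x)$, so that $v_p=\sigma_p-f(x_p)$. For a standard Gaussian $Z$, put
\[
\alpha=\E f'(Z)>0,\qquad \theta=\E f(Z)^2>0,\qquad \gamma=\E[f(Z)(Z^3-3Z)].
\]
Integration by parts gives $\gamma=\E[(f'(Z)-f'(1))(Z^2-1)]$. Since $f'(z)$ is strictly decreasing in $|z|$, we have $\gamma<0$.

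The hypotheses on $c$ hold because $0<c<2$, $c(\sigma,0)=1$, and $\log c(\sigma,\cdot)$ is monotone and $2\beta$-Lipschitz. The overlap hypothesis follows from Hoeffding's inequality. Decreasing $T$ can only decrease the supremum in \eqref{eq:claim}, so we take $T\le1/50$. For $M=1$ we always have $\tau_N=T$. For $M=2$ the total flip rate is at most $4N$, so with probability tending to one there are at most $N/10$ flips. These move the overlap by at most $1/5$, and hence $\PP(\tau_N=T)\to1$.

\subsection{Passing to the Limit}

Call $\chi(\sigma,x)$ \emph{admissible} if it is smooth in $x$, and it and all its derivatives grow at most polynomially. Call $(\xi_t)_{t\le T}$ a \emph{solution} if its moments of every order are bounded and
\begin{equation}\label{eq:weak}
\xi_t(\chi)=\xi_0(\chi)+\int_0^t\xi_s(\cG^{\xi_s}\chi)\,ds\qquad\text{for all admissible }\chi .
\end{equation}
As long as $\Lambda>\mathfrak c/2$, the function $\cG^\xi\chi$ is a linear combination of admissible functions, with coefficients that are smooth functions of the integrals of admissible functions. By iterating \eqref{eq:weak}, each $\xi_t(\chi)$ is then smooth in $t$. This justifies the Taylor expansions below.

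Let $\mu_q$ be the law under which $(\sigma_1,\sigma_2)$ and $(x_1,x_2)$ are independent centered pairs, both with unit variances and correlation $q$, the second pair being Gaussian. Given $\bs_0$, the initial fields are centered Gaussian, and
\[
\E\big[G^{p,j}_0G^{r,k}_0\mid\bs_0\big]=\delta_{jk}\,\hat\nu^N(\sigma_p\sigma_r)+O(N^{-1}).
\]
By Wick's formula, each moment of $\hat\mu^N_0$ has conditional variance $O(N^{-1})$, and converges in probability to the corresponding moment of $\mu_{1/2}$ (or of its first marginal, if $M=1$).

Suppose that the supremum in \eqref{eq:claim} tends to zero in probability. Choose one realization for each $N$, so that the supremum tends to zero and all the initial moments converge. The matrix $L$ is bounded and $|m|\le C(|x|+\xi(|x|))$. It\^o's formula and Gronwall's inequality therefore bound every moment of $\Phi_t\hat\mu^N_0$, uniformly in $N$ and $t$. So these paths satisfy \eqref{eq:weak}, and they are tight and equicontinuous. By the Arzel\`a--Ascoli theorem and uniform integrability, a subsequence converges to a solution. Along this subsequence,
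\begin{equation}\label{eq:sub}
\hat\mu^N_t\to\xi_t\text{ for all }t\le T,\text{ where $\xi$ is a solution started from $\mu_{1/2}$ (or its first marginal).}
\end{equation}

\subsection{Proof of Part (i)}

Suppose that both suprema tend to zero in probability, and choose the realizations and the subsequence for both systems at once. We obtain a solution $\xi$ for $M=2$, with $\xi_0=\mu_{1/2}$, whose $(\sigma_1,x_1)$-marginal is a solution for $M=1$. We show that this is impossible.

Write $E$ for expectation under $\xi_t$, put $q=q(t)=E[\sigma_1\sigma_2]$, and write $E_q$ for expectation under $\mu_{q(t)}$. We work with small $t$, so that $H=K^{-1}$.

\medskip\noindent\textit{Step 1: the two drifts.} Define
\begin{gather*}
\omega=\sigma_2-q\sigma_1,\qquad y=x_2-qx_1,\qquad \ell=E[v_1\sigma_1],\\
b=\frac{E[v_1\omega]}{1-q^2},\qquad a=\frac{E[v_1y]-\ell E[x_1\omega]-bE[y\omega]}{1-q^2}.
\end{gather*}
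For $u,z\in\R^2$ we have $u^TK^{-1}z=u_1z_1+(u_2-qu_1)(z_2-qz_1)/(1-q^2)$. Hence $(LHx)_1=\ell x_1+by$, and \eqref{eq:drift} becomes
\[
m_1=\Big\{-2\ell x_1-2\s\big(E[v_1x_1]-\ell E[x_1\sigma_1]\big)\sigma_1\Big\}-2\Big\{by-\s\,bE[y\sigma_1]\,\sigma_1+\s\,a\,\omega\Big\}.
\]
The first bracket is the drift for $M=1$, evaluated at the marginal. On functions of $(\sigma_1,x_1)$, the jump and diffusion parts of the two generators agree. Apply both versions of \eqref{eq:weak} to $\chi=\sigma_1(x_1^3/3-x_1)$ and subtract. With $h=x_1^2-1$ and $R(t)=E[\sigma_1hy]$, this gives
\begin{equation}\label{eq:consistent}
bR=\s\,b\,E[y\sigma_1]\,E[h]-\s\,a\,E[\sigma_1\omega h].
\end{equation}
We will see that the right side is $O(t^4)$, while the left side has exact order $t^3$.

\medskip\noindent\textit{Step 2: first order expansions.} For admissible $g=g(x)$ and $p,r\in\{1,2\}$, we claim that
\begin{align}
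E[\sigma_p\sigma_rg]&=K_{pr}E_q[g]+O(t^2),\label{eq:even}\\
E[\sigma_pg]&=2t\,E_q\big[(f(x_p)+\s\alpha x_p)g\big]+O(t^2).\label{eq:odd}
\end{align}
The two sides agree at $t=0$, so it suffices to compare first derivatives there. At $t=0$ we have $L=K$, $\kappa=-\alpha K$ and $\upsilon=0$, so $m=-2x+2\s\alpha\sigma$. Put $\mathcal O=2\partial_1^2+2\partial_2^2-2x\cdot\nabla$. At $t=0$,
\[
\cG\sigma_p=-2v_p,\qquad \cG(\sigma_1\sigma_2)=-2v_1\sigma_2-2v_2\sigma_1,\qquad \cG g=\mathcal Og+2\s\alpha\,\sigma\cdot\nabla g,
\]
and $\cG(\psi g)=g\,\cG\psi+\psi\,\cG g$ for $\psi=\psi(\sigma)$. Terms that are odd in $\sigma$ have mean zero under $\mu_q$. Thus, at $t=0$, we have $q'=-4q$, and Gaussian integration by parts gives
\[
E_q[\mathcal Og]=-4q\,E_q[\partial_1\partial_2g]=\tfrac{d}{dt}E_q[g].
\]
This proves \eqref{eq:even}. The derivative of $E[\sigma_pg]$ at $t=0$ is $2E_q[f(x_p)g]+2\s\alpha\sum_rK_{pr}E_q[\partial_rg]$, and the last sum equals $E_q[x_pg]$. This proves \eqref{eq:odd}. By linearity, both expansions also hold when $g$ depends polynomially on $q$.

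Under $\mu_q$, the variable $y$ is centered and independent of $x_1$, and $E_q[x_1\mid x_2]=qx_2$. It follows from \eqref{eq:even} and \eqref{eq:odd} that
\[
E[y\sigma_1],\quad E[yf(x_1)],\quad E[x_1\omega],\quad E[h],\quad E[\sigma_1\omega h]
\]
are all $O(t^2)$, and that $E[y\omega]=O(t)$. Next let $f_n$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $f_0=0$ and $E_q[f(x_1)f(x_2)]=\sum_nf_n^2q^n$. Since $E[\sigma_1\omega]=0$,
\[
(1-q^2)\,b=-E[f(x_1)\omega]=2t\big(q\theta-E_q[f(x_1)f(x_2)]\big)+O(t^2)=2t\sum_{n\ge1}f_n^2\big(2^{-1}-2^{-n}\big)+O(t^2).
\]
The sum is positive, because $f_3=\gamma/\sqrt6\neq0$. Therefore $b=b_1t+O(t^2)$ with $b_1>0$. These estimates give $a=O(t^2)$, and so the right side of \eqref{eq:consistent} is $O(t^4)$.

\medskip\noindent\textit{Step 3: the size of $R$.} Put $g=hy$, and write $m=\mathsf A_tx+\mathsf B_t\sigma$. By \eqref{eq:weak},
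\[
R'=E\Big[\sigma_1\Big(-q'x_1h-2g+\mathsf A_tx\cdot\nabla g+2\sum_pL_{pp}\partial_p^2g\Big)\Big]+2E[f(x_1)g]+E[\sigma_1\,\mathsf B_t\sigma\cdot\nabla g].
\]
The last two terms are $O(t^2)$ by \eqref{eq:even}, because $f(x_1)g$, $\partial_1g=h'y-qh$ and $\partial_2g=h$ are centered under $\mu_q$. By \eqref{eq:odd}, changing the coefficients in the first term by $O(t)$ changes its value by $O(t^2)$. Thus
\[
R'=E\big[\sigma_1(4qx_1h-2g+\mathcal Og)\big]+O(t^2),\qquad \mathcal Og=2(h''-x_1h'-h)\,y-4qh'.
\]
Again by \eqref{eq:odd}, the product of $y$ with a function of $x_1$ contributes $O(t^2)$. What remains is
\[
R'=4q\,E\big[\sigma_1(x_1^3-3x_1)\big]+O(t^2)=4\gamma t+O(t^2).
\]
Since $R(0)=0$, we obtain $bR=2b_1\gamma t^3+O(t^4)$ with $b_1\gamma\ne0$. This contradicts \eqref{eq:consistent}. \qed

\subsection{Proof of Part (ii)}

Let $M=1$ and $\s=0$, and let $\nu$ be uniform on $\cE$. If the supremum tended to zero in probability, then \eqref{eq:sub} and Theorem \ref{thm:true} would show that $\Xi_t\nu$ is a solution started from $\nu\otimes\mathcal N(0,1)$. We compute the mean of $\sigma x$ in two ways.

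Let $\xi$ be such a solution. Its drift is $-2\ell x$, where $\ell=1-\xi_t(\sigma f(x))$. Taking $\chi=x^n$ in \eqref{eq:weak} shows, by induction on $n$, that $x$ remains standard Gaussian. Taking $\chi=\sigma f(x)$ gives $\ell=1-2\theta t+O(t^2)$. Hence $u(t)=\xi_t(\sigma x)$ satisfies $u(0)=0$ and
\[
u'=2\alpha-2(1+\ell)u=2\alpha-4u+8\alpha\theta t^2+O(t^3).
\]
It follows that
\begin{equation}\label{eq:pde}
\xi_t(\sigma x)=\tfrac\alpha2(1-e^{-4t})+\tfrac83\alpha\theta t^3+O(t^4).
\end{equation}

Now consider \eqref{eq:rec}, in which $Y_k=Z_k$. The sequence $(X_k)_{k\ge1}$ is centered Gaussian with covariance $C_{kl}=\E[S_kS_l]$, and it is independent of $S_0$ and $(U_k)$. Put $\lambda=1-2\Delta$. Given $X$ and $S_0,\ldots,S_i$, the mean of $S_{i+1}$ is $S_ie^{-2\Delta c(S_i,X_i)}=\lambda S_i+2\Delta f(X_i)+O(\Delta^2)$. So for $0\le l\le k\le1/\Delta$,
\begin{equation}\label{eq:iter}
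\E[S_k\mid X,S_0,\ldots,S_l]=\lambda^{k-l}S_l+2\Delta\sum_{i=l}^{k-1}\lambda^{k-1-i}f(X_i)+O(\Delta).
\end{equation}
Take $\Delta\le t^4$, $k=\lfloor t/\Delta\rfloor+1$ and $1\le i,l\le k$. We have $C_{il}=1+O(t)$, and hence
\[
\E[f(X_i)f(X_l)]=\theta-\tfrac12\E\big[(f(X_i)-f(X_l))^2\big]=\theta+O(t).
\]
Also $\E[f(X_l)X_k]=\alpha C_{kl}$. Three applications of \eqref{eq:iter} now give, in turn,
\begin{gather*}
\E[f(X_i)S_l]=2\theta\,l\Delta+O(t^2),\qquad C_{kl}=\lambda^{k-l}+4\theta\,l(k-l)\Delta^2+O(t^3),\\
\E[S_kX_k]=2\alpha\Delta\sum_{l=1}^{k-1}\lambda^{k-1-l}C_{kl}+O(\Delta).
\end{gather*}
Since $\E X_k^2=1$, we may let $\Delta\to0$ to obtain
\[
(\Xi_t\nu)(\sigma x)=2\alpha\int_0^te^{-2(t-s)}\big\{e^{-2(t-s)}+4\theta s(t-s)\big\}ds+O(t^4)=\tfrac\alpha2(1-e^{-4t})+\tfrac43\alpha\theta t^3+O(t^4).
\]
This contradicts \eqref{eq:pde}, because $\alpha\theta>0$. \qed

\section{Organization of the Proof of Theorem \ref{thm:true}}\label{sec:org}

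This section states five lemmas and deduces the theorem from them. From now on $c$ is any rate satisfying \eqref{eq:A}. All bounds will be uniform in the initial state, so by conditioning we may take $\bs_0$ to be deterministic.

A \emph{test function} is a compactly supported function $\phi(\sigma,x)$ of class $\mathcal C^2$ in $x$. For $\bs\in\cE^{MN}$, let $\hat\mu(\bs)$ be the measure \eqref{eq:emp}, and put $F(\bs)=\hat\mu(\bs)(\phi)$. Constants $C$ may depend on $c$, $M$, $T$ and $\phi$, but not on $N$, $\Delta$, $J$ or $\bs_0$.

For a coordinate $a=(p,j)$, let $c_a(\bs)$ be its flip rate, and let $D_au(\bs)=u(\bs[a])-u(\bs)$. Write $\mathbf c=(c_a)_a$ and $Du=(D_au)_a$. For fixed $J$, the generator, the semigroup and the gradient seminorm are
\[
\cL=\sum_ac_aD_a,\qquad P_t=e^{t\cL},\qquad [u]=\max_{\bs}|Du(\bs)| .
\]
We use the same notation for a single replica $\sigma\in\cE^N$. Let $A(\sigma)$ be the $N\times N$ matrix with $A_{ij}=D_ic_j(\sigma)$ for $i\ne j$, and $A_{ii}=0$. Let $Q=I-N^{-1}\mathbf 1\mathbf 1^T$, and define
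\[
\cJ_N=\Big\{J:\ \norm J\le10\ \text{ and }\ \max_{\sigma\in\cE^N}\norm{QA(\sigma)}\le60c_L+c_1\Big\}.
\]
When $\norm J\le10$, matching site $j$ with site $j$ gives
\begin{equation}\label{eq:lip}
d_W\big(\hat\mu(\bs),\hat\mu(\bet)\big)+|F(\bs)-F(\bet)|+|\mathbf c(\bs)-\mathbf c(\bet)|_N\le C|\bs-\bet|_N .
\end{equation}

The \emph{frozen process} $\tilde\bs$ starts at $\bs_0$. On $[n\Delta,(n+1)\Delta)$ with $n\ge1$, coordinate $a$ flips at the constant rate $c_a(\tilde\bs_{n\Delta})$. On $[0,\Delta)$ it flips at the constant rate $c(\sigma^a_0,0)$. Thus $J$ is never applied to the initial state, which is why we need no hypothesis on the overlaps. Put $t^+=(\lfloor t/\Delta\rfloor+1)\Delta$. In the following lemmas $t\in[0,T]$.

\begin{lemma}\label{lem:J}
$\PP(J\notin\cJ_N)\le4\cdot3^{-N}$.
\end{lemma}

\begin{lemma}\label{lem:grad}
If $J\in\cJ_N$, then $[P_tu]\le C[u]$ for every function $u$. Moreover $[P_tF]\le CN^{-1/2}$.
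\end{lemma}

\begin{lemma}\label{lem:freeze}
$|\E F(\bs_t)-\E F(\tilde\bs_{t^+})|\le C(\sqrt\Delta+3^{-N})$.
\end{lemma}

\begin{lemma}\label{lem:conc}
For each $\epsilon>0$, the event $\{|F(\bs_t)-\E F(\bs_t)|\ge\epsilon\}$ is exponentially unlikely, uniformly in $\bs_0$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Fix $\Delta$. If $\hat\nu^N\to\nu$ along a sequence $N\to\infty$, then along that sequence $\hat\mu(\tilde\bs_{t^+})\to\Xi^\Delta_t\nu$ weakly, in probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:true}]
The set $\mathcal K=\{\mu\in\cP:\mu(|x|^2)\le100M\}$ is weakly compact, and $d_W$ metrizes its topology. It contains every $\hat\mu(\bs)$ when $J\in\cJ_N$. By Lemmas \ref{lem:J} and \ref{lem:limit}, it also contains every $\Xi^\Delta_t\nu$.

\textit{The limit.} Given $\nu$, take any initial states with $\hat\nu^N\to\nu$. By Lemmas \ref{lem:freeze} and \ref{lem:limit},
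\[
\limsup_N\big|\E F(\bs_t)-(\Xi^\Delta_t\nu)(\phi)\big|\le C\sqrt\Delta .
\]
The first term does not depend on $\Delta$, and the second does not depend on $N$. So both are Cauchy, and they have the same limit. Since test functions separate the points of $\mathcal K$, the limit $\Xi_t\nu\in\mathcal K$ exists, and
\begin{equation}\label{eq:mean}
\E F(\bs_t)\to(\Xi_t\nu)(\phi)\quad\text{along every sequence $N\to\infty$ for which }\hat\nu^N\to\nu .
\end{equation}

\textit{Uniformity.} Let $\nu_k\to\nu$. By \eqref{eq:mean} we can choose $N_k\uparrow\infty$ and initial states such that $\hat\nu^{N_k}$ is within $1/k$ of $\nu_k$, and $\E F(\bs_t)$ is within $1/k$ of $(\Xi_t\nu_k)(\phi)$. Applying \eqref{eq:mean} to this sequence shows that $\Xi_t\nu_k\to\Xi_t\nu$. The set of all $\nu$ is compact, so this continuity and \eqref{eq:mean} imply that
\begin{equation}\label{eq:unif}
\max_{\bs_0}\big|\E F(\bs_t)-(\Xi_t\hat\nu^N)(\phi)\big|\to0 .
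\end{equation}

\textit{A fixed time.} The compact set $\{(\mu,\mu')\in\mathcal K^2:d_W(\mu,\mu')\ge\epsilon\}$ is covered by finitely many open sets of the form $\{|\mu(\phi)-\mu'(\phi)|>\delta\}$, with $\phi$ a test function and $\delta>0$. By \eqref{eq:unif} and Lemmas \ref{lem:J} and \ref{lem:conc}, the event $\{d_W(\Xi_t\hat\nu^N,\hat\mu^N_t)\ge\epsilon\}$ is therefore exponentially unlikely for each $t$, uniformly in $\bs_0$.

\textit{All times.} The number of flips in an interval of length $\delta$ is dominated by a Poisson variable of mean $c_1MN\delta$. Outside an exponentially unlikely event it is at most twice this mean, and $J\in\cJ_N$. By \eqref{eq:lip}, $\hat\mu^N$ then moves by at most $C\sqrt\delta$ during the interval. Letting $N\to\infty$ gives $d_W(\Xi_s\nu,\Xi_t\nu)\le C|t-s|^{1/2}$. A union bound over a finite grid of times, with small enough mesh, now gives \eqref{eq:main}.
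\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\mu\in\cP$ have spin marginal $\nu$, and put $r=1\wedge d_W(\mu,\Xi_0\nu)$. Define $\Phi^*_t\mu=\lambda_t\mu+(1-\lambda_t)\Xi_t\nu$, where $\lambda_t=(1-t/r)_+$ if $r>0$ and $\lambda_t=0$ if $r=0$. This path is continuous and starts at $\mu$. If $r<1$, then
\[
d_W(\Phi^*_t\mu,\Xi_t\nu)\le\lambda_t\,d_W(\mu,\Xi_t\nu)\le r+C\sqrt r .
\]
So whenever the supremum in \eqref{eq:main} is less than $\epsilon<1$, we have $\sup_{t\le T}d_W(\Phi^*_t\hat\mu^N_0,\hat\mu^N_t)\le2\epsilon+C\sqrt\epsilon$.
\end{proof}

\section{Regularity of the Connections and of the Semigroup}\label{sec:grad}

This section proves the gradient bound. Because $c$ is only Lipschitz, $A(\sigma)$ may have a large rank-one part, which $Q$ removes. We accordingly estimate the centered gradient first. Its mean is then recovered from the equation $\partial_tu=\cL u$.

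\subsection{The Connections: Proof of Lemma \ref{lem:J}}

In law, $J=N^{-1/2}(aW+bW^T)$, where $W$ has i.i.d.\ standard Gaussian entries, $a,b\ge0$, $a^2+b^2=1$ and $2ab=\s$. Note that $a+b\le\sqrt2$. By Gaussian concentration \cite[Theorem 5.6]{BLM}, a real function $\Psi$ that is $\lambda$-Lipschitz for $\norm\cdot_F$ satisfies
\begin{equation}\label{eq:gauss}
\PP\big(|\Psi(J)-\E\Psi(J)|\ge r\big)\le2e^{-Nr^2/(4\lambda^2)} .
\end{equation}
The unit sphere of $\R^N$ has a $1/4$-net of at most $9^N$ points, and $\norm B\le2\max|x^TBy|$ over pairs of points in the net \cite[Chapter 4]{Ver}. Take $r=5\lambda$, and note that $81e^{-25/4}<1/6$. For any $N\times N$ matrix $B(J)$ that is $\lambda$-Lipschitz from $\norm\cdot_F$ to $\norm\cdot_F$, we obtain
\begin{equation}\label{eq:net}
\PP\big(\norm{B(J)-\E B(J)}>10\lambda\big)\le2\cdot6^{-N}.
\end{equation}
In particular $\PP(\norm J>10)\le2\cdot6^{-N}$.

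Fix $\sigma\in\cE^N$, and put $G=J\sigma$. For $i\ne j$,
\[
A_{ij}=h_j(\sigma_iJ_{ji}),\qquad h_j(z)=c(\sigma_j,G_j-2z)-c(\sigma_j,G_j).
\]
The function $h_j$ is $2c_L$-Lipschitz and is bounded by $c_1$. Let $\Pi$ be the orthogonal projection onto $\sigma^\perp$, and let $J'=\Pi J\Pi$. By \eqref{eq:cov}, $J'$ is uncorrelated with $G$, and hence independent of it. Define $A'_{ij}=h_j(\sigma_iJ'_{ji})$ for $i\ne j$, and $A'_{ii}=0$. The difference $J-J'=(I-\Pi)J+\Pi J(I-\Pi)$ is a sum of two matrices of rank at most one, so
\[
\norm{A-A'}_F\le2c_L\norm{J-J'}_F\le4c_L\norm J .
\]
For $i\ne j$, the variables $\sigma_iJ'_{ji}$ are centered Gaussians with the common variance $N^{-1}\{(1-N^{-1})^2+\s N^{-2}\}$. Therefore $\E[A'\mid G]=\mathbf 1\bar h^T-\operatorname{diag}(\bar h)$ for some vector $\bar h$ with $|\bar h_j|\le c_1$. Since $Q\mathbf 1=0$, this gives $\norm{Q\,\E[A'\mid G]}\le c_1$.

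By \eqref{eq:net}, applied conditionally on $G$, we have $\norm{A'-\E[A'\mid G]}\le20c_L$ outside an event of probability at most $2\cdot6^{-N}$. If also $\norm J\le10$, then $\norm{QA}\le40c_L+20c_L+c_1$. A union bound over the $2^N$ choices of $\sigma$ completes the proof. \qed

\subsection{The Gradient Bound: Proof of Lemma \ref{lem:grad}}

First take $M=1$, and put
\[
u_t=P_tu,\qquad v_i=D_iu_t,\qquad \rho=N^{-1}\sum_iv_i,\qquad w=Qv=v-\rho\mathbf 1,\qquad V_t=[u_t].
\]

\textit{The centered part.} The operators $D_i$ commute, and $D_i(c_jv_j)=c_jD_iv_j+(D_ic_j)\,v_j(\sigma[i])$. We have $v_i(\sigma[i])=-v_i$, and $v_j(\sigma[i])=v_j+D_jv_i=v_j+D_j\rho+D_jw_i$. Applying $D_i$ to $\partial_tu_t=\sum_jc_jv_j$ therefore gives
\[
(\partial_t-\cL)v_i=-(D_ic_i)v_i+\sum_jA_{ij}(v_j+D_j\rho)+\sum_jA_{ij}D_jw_i .
\]
Now use $\sum_iw_i=0$ and $\cL(w_i^2)=2w_i\cL w_i+\sum_jc_j(D_jw_i)^2$. We find that
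\begin{equation}\label{eq:bochner}
(\partial_t-\cL)|w|^2=-2\sum_iw_i(D_ic_i)v_i+2\,w\cdot QA(v+D\rho)+\sum_{i,j}\big\{2w_iA_{ij}D_jw_i-c_j(D_jw_i)^2\big\}.
\end{equation}
The first term is at most $2c_1V_t^2$. At every configuration $|\rho|\le N^{-1/2}V_t$, so $|D\rho|\le2V_t$. The second term is thus at most $6\norm{QA}V_t^2$. By completing the square, the third term is at most $\sum_iw_i^2\sum_jA_{ij}^2/c_j$. Since $\log c$ is Lipschitz and $|J_{ji}|\le10$,
\[
|A_{ij}|\le c_j\big(e^{2c_L|J_{ji}|}-1\big)\le Cc_j|J_{ji}|,\qquad\text{and so}\qquad\sum_jA_{ij}^2/c_j\le C\sum_jJ_{ji}^2\le100\,C .
\]
Hence \eqref{eq:bochner} is at most $CV_t^2$. By Duhamel's formula, at every configuration,
\begin{equation}\label{eq:w}
|w|^2\le V_0^2+C\int_0^tV_s^2\,ds .
\end{equation}

\textit{The mean.} Since $|J\sigma|^2\le100N$, at least half of the fields lie in $[-20,20]$. So $\sum_jc_j\ge c_0N$, where $c_0=\frac12\min_{\sigma\in\cE,\,|g|\le20}c(\sigma,g)>0$. Moreover,
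\[
\rho\sum_jc_j=\cL u_t-\sum_jc_jw_j,\qquad |\cL u_t|=|P_t\cL u|\le c_1\sqrt N\,V_0 .
\]
It follows that $\sqrt N|\rho|\le(c_1/c_0)(V_0+|w|)$. Combining this with \eqref{eq:w} and $|v|^2=|w|^2+N\rho^2$, we obtain $V_t^2\le CV_0^2+C\int_0^tV_s^2ds$. Gronwall's inequality gives $V_t\le CV_0$.

\textit{Replicas.} For general $M$, $P_t$ is the product of the commuting semigroups $P^{(p)}_t$ of the single replicas. The gradient $D^{(p)}$ in replica $p$ commutes with $P^{(r)}_t$ for $r\ne p$. By Jensen's inequality and the case $M=1$,
\[
\max|D^{(p)}P_tu|\le\max|D^{(p)}P^{(p)}_tu|\le C[u].
\]
Summing the squares over $p$ proves the first assertion.

\textit{The function $F$.} Let $z^p_j$ be the value of $\partial_p\phi$ at the spins and fields of site $j$. By Taylor's formula,
\[
D_{(p,i)}F=-2N^{-1}\sigma^{p,i}(J^Tz^p)_i+O\Big(N^{-1}\Big(1+\sum_jJ_{ji}^2\Big)\Big).
\]
Since $|J^Tz^p|\le C\sqrt N$ and $\sum_jJ_{ji}^2\le100$, we have $[F]\le CN^{-1/2}$. The second assertion follows. \qed

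\section{Comparison and Concentration Bounds}

This section deduces Lemmas \ref{lem:freeze} and \ref{lem:conc} from the gradient bound. Fix $J\in\cJ_N$, write $\E_J$ for expectation with $J$ fixed, and put $u_s=P_{t-s}F$. Then $(\partial_s+\cL)u_s=0$ and $[u_s]\le CN^{-1/2}$.

Let $\bet_s$ be any process that starts at $\bs_0$ and flips one coordinate at a time, with bounded adapted rates $\mathbf r_s$. By Dynkin's formula and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compare}
\big|\E_JF(\bet_t)-P_tF(\bs_0)\big|=\Big|\E_J\int_0^t\big(\mathbf r_s-\mathbf c(\bet_s)\big)\cdot Du_s(\bet_s)\,ds\Big|\le C\int_0^t\E_J\big|\mathbf r_s-\mathbf c(\bet_s)\big|_N\,ds .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
The flip rates are bounded, so $\E_J|\tilde\bs_s-\tilde\bs_{s'}|_N^2\le4c_1M|s-s'|$. Apply \eqref{eq:compare} with $\bet=\tilde\bs$. The last integrand is at most $C$ for $s<\Delta$, and by \eqref{eq:lip} it is at most $C\sqrt\Delta$ afterwards. Also $\E_J|F(\tilde\bs_{t^+})-F(\tilde\bs_t)|\le C\sqrt\Delta$, by \eqref{eq:lip}. Now average over $J$, using Lemma \ref{lem:J} and the boundedness of $F$.
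\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
\textit{The disorder.} As in \cite{BADG}, we use Gaussian concentration on a set of regular connections. Let $\Psi(J)=\E_JF(\bs_t)=P_tF(\bs_0)$. Replacing $J$ by $J'$ changes $F(\bs)$ by at most $C\norm{J-J'}$, and it changes $\mathbf c(\bs)$ by at most $C\norm{J-J'}$ in $|\cdot|_N$. Apply \eqref{eq:compare} to the process driven by $J'$. This shows that $\Psi$ is $C$-Lipschitz on $\cJ_N$ for $\norm\cdot$, and hence for $\norm\cdot_F$.

Extend $\Psi$ from $\cJ_N$ to a $C$-Lipschitz function on all matrices, bounded by $\norm\phi_\infty$. By Lemma \ref{lem:J}, the means of $\Psi$ and of its extension differ by $O(3^{-N})$. So \eqref{eq:gauss} shows that $\{|\Psi(J)-\E F(\bs_t)|\ge\epsilon/2\}$ is exponentially unlikely.

\textit{The flips.} Fix $J\in\cJ_N$. The gradient bound allows single jumps of $u_s$ of order $N^{-1/2}$, and we need jumps of order $N^{-1}$. We obtain these by a sup-convolution, a device from the theory of viscosity solutions \cite{CIL}. For $R\ge2$, let
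\[
\bar u_s(\bs)=\max_{\bet\in\cE^{MN}}\big\{u_s(\bet)-R^2|\bs-\bet|_N^2\big\}.
\]
Then $\bar u_s\ge u_s$ and $|D_a\bar u_s|\le4R^2/N$. Since $|u_s|\le\norm\phi_\infty$, any maximizer $\bet$ satisfies $|\bs-\bet|_N\le C/R$. In particular $\bar u_t\le F+C/R$, by \eqref{eq:lip}.

Flipping coordinate $a$ in both $\bs$ and $\bet$ leaves their distance unchanged, so $D_a\bar u_s(\bs)\ge D_au_s(\bet)$. The function $s\mapsto\bar u_s(\bs)$ is Lipschitz. Its derivative equals $\partial_su_s(\bet)$ for almost every $s$, because $s'\mapsto\bar u_{s'}(\bs)-u_{s'}(\bet)$ is minimal at $s'=s$. Hence, for almost every $s$,
\[
(\partial_s+\cL)\bar u_s(\bs)\ge\big(\mathbf c(\bs)-\mathbf c(\bet)\big)\cdot Du_s(\bet)\ge-C/R .
\]
Take $\lambda=NR^{-5}$, so that $|\lambda D_a\bar u_s|\le4R^{-3}\le1$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
(\partial_s+\cL)e^{-\lambda\bar u_s}\le\big(C\lambda/R+16c_1MNR^{-6}\big)e^{-\lambda\bar u_s}\le CNR^{-6}e^{-\lambda\bar u_s}.
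\]
By Dynkin's formula and Gronwall's inequality, $\E_J\exp\{\lambda(\bar u_0(\bs_0)-\bar u_t(\bs_t))\}\le\exp(CNR^{-6})$. We also have $\Psi(J)-F(\bs_t)\le\bar u_0(\bs_0)-\bar u_t(\bs_t)+C/R$. Markov's inequality now gives
\[
\PP\big(\Psi(J)-F(\bs_t)\ge\epsilon/2\ \big|\ J\big)\le\exp\big\{-NR^{-5}(\epsilon/2-C/R)\big\}.
\]
Choose $R>2C/\epsilon$. The other tail follows on replacing $\phi$ by $-\phi$, and Lemma \ref{lem:J} covers $J\notin\cJ_N$.
\end{proof}

\section{Using the Gaussian Law to Identify the Frozen Dynamics}\label{sec:gauss}

It remains to prove Lemma \ref{lem:limit}. The method is Bolthausen's conditioning argument \cite{Bol,BM}, which was extended to partially symmetric matrices in \cite{GHN}. We prove the case that we need.

List the frozen configurations as vectors in $\R^N$, by setting $\mathbf S_{(n-1)M+p}=(\tilde\sigma^{p,j}_{n\Delta})_{j\le N}$ for $n\ge0$. Put $\mathbf X_k=J\mathbf S_k$ for $k\ge1$, and $\mathbf X_k=0$ for $k\le0$. Given $J$ and the earlier vectors, $\mathbf S_k$ is obtained from $\mathbf S_{k-M}$ by flipping each coordinate $j$ independently, with probability $\pi(\mathbf S^j_{k-M},\mathbf X^j_{k-M})$.

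Only a bounded number of indices is needed, so we may assume $N>k$. Let $\mathbf e_1,\mathbf e_2,\ldots$ be the Gram--Schmidt orthonormalization of $\mathbf S_1,\mathbf S_2,\ldots$ for $\langle\cdot,\cdot\rangle_N$. If a step degenerates, choose a new orthonormal vector by any fixed rule. With $\mathbf Y_k=J\mathbf e_k$, we always have
\begin{equation}\label{eq:X}
\mathbf X_k=\sum_{1\le l\le k}\langle\mathbf S_k,\mathbf e_l\rangle_N\mathbf Y_l .
\end{equation}

\subsection{The Conditional Law}

Let $\mathcal F_k$ be generated by $\mathbf S_1,\ldots,\mathbf S_k$ and $\mathbf Y_1,\ldots,\mathbf Y_{k-1}$. Fix a possible value of $(\mathbf S_1,\ldots,\mathbf S_k)$, which fixes $\mathbf e_1,\ldots,\mathbf e_k$. The probability of this value given $J$ depends on $J$ only through $J\mathbf e_1,\ldots,J\mathbf e_{k-1}$. By Bayes' formula, the law of $J$ given $\mathcal F_k$ is therefore its Gaussian law conditioned on these $k-1$ vectors, with the $\mathbf e_l$ treated as deterministic.

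Complete $\mathbf e_1,\ldots,\mathbf e_k$ to an orthonormal basis. The covariance \eqref{eq:cov} is invariant under orthogonal conjugation, so for a deterministic basis the matrix $\hat J_{lm}=\langle\mathbf e_l,J\mathbf e_m\rangle_N$ has the law of $J$. The conditioning reveals its first $k-1$ columns. The entries of column $k$ are then independent Gaussians:
\[
\hat J_{lk}\sim\mathcal N\Big(\s\hat J_{kl},\frac{1-\s^2}N\Big)\quad(l<k),\qquad \hat J_{kk}\sim\mathcal N\Big(0,\frac{1+\s}N\Big),\qquad \hat J_{lk}\sim\mathcal N\Big(0,\frac1N\Big)\quad(l>k).
\]
In the expansion $\mathbf Y_k=\sum_l\hat J_{lk}\mathbf e_l$, replace the first $k$ coefficients by new independent $\mathcal N(0,1/N)$ variables, and call the result $\mathbf Z_k$. This is a standard Gaussian vector in $\R^N$, independent of $\mathcal F_k$. Since $\hat J_{kl}=\langle\mathbf e_k,\mathbf Y_l\rangle_N$,
\begin{equation}\label{eq:Y}
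\mathbf Y_k=\mathbf Z_k+\s\sum_{1\le l<k}\langle\mathbf e_k,\mathbf Y_l\rangle_N\,\mathbf e_l+\boldsymbol\varepsilon_k,\qquad\E|\boldsymbol\varepsilon_k|_N^2\le3k/N .
\end{equation}

\subsection{Proof of Lemma \ref{lem:limit}}

Say that a finite list of vectors \emph{converges} if the empirical measure of its $N$ rows converges in probability, weakly and with second moments, to the joint law of the corresponding scalars in \eqref{eq:rec}. Inner products within such a list converge. We may append to it any linear combination with convergent coefficients, even after adding an error that tends to zero in $|\cdot|_N$ in probability.

We show by induction on $k$ that the list of all $\mathbf S_l,\mathbf e_l,\mathbf Y_l,\mathbf X_l$ with $l\le k$ converges. For $k=0$ this is the assumption $\hat\nu^N\to\nu$. Suppose that it holds for $k-1$.

The coordinates of $\mathbf S_k$ are conditionally independent, and the law of the $j$th is a continuous function of the $j$th row of the list. So Chebyshev's inequality lets us append $\mathbf S_k$. The Gram matrix of $S_1,\ldots,S_k$ is nonsingular, so the Gram--Schmidt coefficients converge and we may append $\mathbf e_k$. All vectors listed so far are $\mathcal F_k$-measurable, so Chebyshev's inequality also lets us append $\mathbf Z_k$. Finally, \eqref{eq:Y} and \eqref{eq:X} let us append $\mathbf Y_k$ and $\mathbf X_k$, with the limits prescribed by \eqref{eq:rec}. This completes the induction.

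For $n=\lfloor t/\Delta\rfloor$, the empirical measure of the rows of $(\mathbf S_{nM+p},\mathbf X_{nM+p})_{p=1}^M$ is $\hat\mu(\tilde\bs_{t^+})$. The lemma follows, and with it Theorem \ref{thm:true}. \qed

\end{document}
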